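# QAOA Landscapes of the Sherrington–Kirkpatrick Model Are Asymptotically Finite-Rank Gaussian Processes up to Nearly Logarithmic Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian analyses of the Quantum Approximate Optimization Algorithm (QAOA) postulate that its objective function is a sample of a Gaussian process. We derive such a description from the circuit itself. We consider the $n$-qubit Sherrington–Kirkpatrick model with Gaussian couplings, angles in $[0,2\pi]$ and depth $p\le c\log n/\log\log n$, with or without local Pauli noise after each block. For large $n$, we couple the unnormalized objective to an explicit Gaussian process so that the expected largest difference, over all angles, is at most $n^{-1/3}$. The covariance is not of Matérn type. Its rank is at most $2p$, and exactly $2p$ without noise. Its random coordinates are the signed cycle counts of the instance, of lengths $2,\dots,2p+1$. Consequently, estimates at $2p$ preassigned angle vectors, with $n^2$ shots each, determine the whole landscape and give globally optimal angles up to expected energy error $O(n^{-1/3})$. Instance-independent angles lose at most $(2p)^{O(p)}$ in expected energy. These guarantees count circuit evaluations and do not bound the classical cost of maximizing the reconstructed landscape.

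## I. Introduction

QAOA [1] prepares a state with $p$ alternating layers and leaves its $2p$ angles to a classical optimizer. The objective is non-convex and costly to evaluate, so Bayesian optimization is a popular choice [2]. This method needs a prior distribution for the objective.

Song, Wu, Qin, Wen, Wang and Gao [3] used the Bayesian viewpoint to ask which depths can be trained to constant additive error in $\mathrm{poly}(n)$ iterations. They modeled the objective as a sample of a Gaussian process with Matérn covariance. Under that model and a local 1-design assumption, they obtained depth $\tilde O(\sqrt{\log n})$. They also gave a guarantee for circuits with local Pauli noise. Their prior is motivated by smoothness, but a distribution on problem instances already determines the law of the objective. This leaves a basic question: *is that law a Gaussian process, and if so, which one?*

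We answer this question for the Sherrington–Kirkpatrick (SK) model, the standard dense benchmark for QAOA. For fixed depth and fixed angles, its objective is known to equal $nV(\theta)+o(n)$ for an explicit function $V$ [4–6]. This confirms the instance independence observed in Ref. [7]. However, everything an optimizer could learn about a particular instance lies in the $o(n)$ term. Light-cone arguments do not control that term, since one layer already couples every pair of qubits.

We determine this term up to a vanishing error, for all angles at once and up to depth $c\log n/\log\log n$:

$$
f(\theta)=nV(\theta)+U(\theta)+\sum_{k=2}^{2p+1}a_k(\theta)\,Y_k+o(1).
$$

The functions $V,U,a_k$ are explicit and do not depend on $n$. The variables $Y_k$ are signed cycle counts of the instance, and they are close to independent Gaussians. Thus the Gaussian process hypothesis is asymptotically correct for this model, with a covariance of rank at most $2p$.

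It follows that $2p$ evaluation points suffice for global training. For this ensemble, the training criterion of Ref. [3] is therefore met at nearly logarithmic depth, with no assumed prior and no design assumption. The result is uniform in the Pauli noise.

Section II specifies the circuit, and Section III defines the Gaussian process. Sections IV and V state the results on the landscape and on training. Section VI compares them with earlier work. The appendices contain the full proofs.

## II. Quantum Approximate Optimization Algorithm

The SK Hamiltonian is

$$
H=\sum_{i<j}W_{ij}Z_iZ_j,
$$

where $W_{ij}=W_{ji}=J_{ij}/\sqrt n$ and the $J_{ij}$, $i<j$, are independent standard Gaussians.

Let $\theta=(\gamma_1,\beta_1,\dots,\gamma_p,\beta_p)\in\mathcal D=[0,2\pi]^{2p}$. The circuit starts from $|+\rangle^{\otimes n}$. Layer $t$ applies the block $e^{-i\gamma_tH}$ and then the block $e^{-i\beta_t\sum_jX_j}$. After each block, a known single-qubit Pauli channel $\mathcal P$ acts on every qubit, as in the noise model of Ref. [3]. The noiseless circuit has $\mathcal P=\mathrm{id}$.

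With $\omega(\theta)$ the output state, the objective and the optimization error are

$$
f(\theta)=\mathrm{Tr}[H\omega(\theta)],\qquad r(\theta)=\max_{\mathcal D}f-f(\theta).
$$

Neither is divided by $n$, although $H$ typically has norm of order $n$. A *shot* is one measurement of $H$ in $\omega(\theta)$.

The signed cycle counts are

$$
Y_2=\sum_{i\ne j}\Big(W_{ij}^2-\frac1n\Big),\qquad
Y_k=\sum_{i_1,\dots,i_k\text{ distinct}}W_{i_1i_2}W_{i_2i_3}\cdots W_{i_ki_1}\quad(k\ge3).
$$

The variable $Y_k$ has pure Hermite degree $k$ in $J$. Hence these variables are centered and orthogonal. Their variances are $2k\,(n)_k/n^k$, where $(n)_k$ is the falling factorial.

Throughout, $c$ and $C$ denote positive absolute constants, and $C$ may increase from line to line.

## III. The Gaussian Process Induced by QAOA

### A. Path weights

Let $I=\{\pm1,\dots,\pm p,*\}$, where $*$ stands for both $p+1$ and $-(p+1)$. We call $|r|$ the *time* of $r\in I$. A path is a vector $z=(z^r)\in\{\pm1\}^I$.

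Let $\mathcal E_t$ be the single-qubit channel that applies $\mathcal P$, then $e^{-i\beta_tX}$, then $\mathcal P$. Set

$$
Q(z)=\frac12\prod_{t=1}^p\langle z^{t+1}|\,\mathcal E_t\big(|z^t\rangle\langle z^{-t}|\big)\,|z^{-(t+1)}\rangle .
$$

Since $\mathcal E_t$ commutes with conjugation by $X$, we have $Q(-z)=Q(z)$.

Let $A$ be the diagonal matrix with entries $A_{\pm t}=\mp i\gamma_t$ and $A_*=0$. Let $\Pi$ project onto the coordinate $*$, and put $A_u=A+u\Pi$. Expanding the circuit in the computational basis gives

$$
F(u):=\mathrm{Tr}[e^{uH}\omega(\theta)]=\sum_{z_1,\dots,z_n}\prod_iQ(z_i)\,\exp\Big(\sum_{i<j}W_{ij}\,z_i^{\mathsf T}A_uz_j\Big). \tag{1}
$$

In particular, $F(0)=1$ and $\partial_uF(0)=f$.

### B. Mean function and covariance function

For a complex weight $\mu$ on paths, write $\mu(\phi)=\sum_z\mu(z)\phi(z)$. Define a symmetric matrix $G$ by recursion on $t=\max(|r|,|s|)$:

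$$
G_{rs}=\sum_zQ(z)\,z^rz^s\exp\Big(\frac12\sum_{|r'|,|s'|<t}A_{r'}A_{s'}G_{r's'}z^{r'}z^{s'}\Big). \tag{2}
$$

Without noise, this is the iteration of Ref. [5]. Appendix A shows that $G$ solves the case $u=0$ of

$$
\mu_u(z)\propto Q(z)\,e^{z^{\mathsf T}A_uG_uA_uz/2},\qquad \mu_u(1)=1,\qquad G_u=\mu_u(zz^{\mathsf T}). \tag{3}
$$

The linearization of this equation is the following map on symmetric matrices:

$$
\mathcal N_u(P)=\tfrac12\,\mu_u\big((zz^{\mathsf T}-G_u)\,z^{\mathsf T}A_uPA_uz\big).
$$

We omit the subscript when $u=0$ and write $D(z)=zz^{\mathsf T}-G$.

Appendix A also shows that $\mathcal N$ is nilpotent. The implicit function theorem therefore extends $G$ to an analytic solution $G_u$ near $u=0$. Its derivative at zero is the finite sum

$$
\dot G=\sum_{j\ge0}\mathcal N^j\big[\mu(D\,z^{\mathsf T}\Pi GAz)\big].
$$

With derivatives taken at $u=0$, define

$$
V=\tfrac12(GAG)_{**},\qquad
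U=-\tfrac12\,\partial_u\log\det(1-\mathcal N_u),\qquad
a_k=\frac1{2k}\,\partial_u\mathrm{tr}\big[(A_uG_u)^k\big], \tag{4}
$$

$$
\mathcal K(\theta,\theta')=\sum_{k=2}^{2p+1}2k\,a_k(\theta)\,a_k(\theta').
$$

By Eq. (2) and nilpotency, these are analytic functions of the angles. They can be evaluated with $4^p\,\mathrm{poly}(p)$ elementary operations. For example, the noiseless circuit with $p=1$ has

$$
V=\gamma e^{-2\gamma^2}\sin4\beta,\qquad a_2=-U=(1-2\gamma^2)V,\qquad a_3=2\gamma^2e^{-4\gamma^2}\sin^22\beta .
$$

## IV. Main Results I: The Law of the QAOA Objective Function

### A. Expansion of the disorder averages

For $\rho\in[0,1]$, let $f^\rho$ be the objective with couplings $\rho W+\sqrt{1-\rho^2}\,\tilde W$, where $\tilde W$ is an independent copy of $W$.

**Lemma 1.** *At any $\theta\in\mathcal D$, let $q$ be one of*

$$
\mathbb Ef,\qquad \mathbb E\,\mathrm{Tr}[H^2\omega],\qquad \mathbb E[ff^\rho],\qquad \mathbb E[fY_k]\quad(2\le k\le2p+1).
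$$

*There are coefficients $q_g$, analytic in $\theta$ and independent of $n$, such that for every integer $K\ge1$ and all $n\ge CpK$,*

$$
\Big|q-\sum_{g=-2}^{K-1}q_gn^{-g}\Big|\le\Big(\frac{(2pK)^{Cp}}n\Big)^K .
$$

*For $g<K$, the coefficient $q_g$ is a polynomial in $\rho$ of degree at most $CpK$, and $|q_g|\le(2pK)^{CpK}$.*

*Proof sketch.* We remove qubits one at a time by replacing their couplings with a bosonic bath. Every intermediate model is a quantum circuit, so its correlation functions are bounded by one. By causality, a fluctuation can pass between qubits only $O(p)$ times before it vanishes or produces a term of higher order in $1/n$. The angles need not be small. Appendix B gives the details.

**Lemma 2.** *For $n\ge Cp$, uniformly on $\mathcal D$ and up to errors of at most $(2p)^{Cp}/n$,*

$$
\mathbb Ef=nV+U,\qquad \mathbb E[fY_k]=2k\,a_k\quad(2\le k\le 2p+1),\qquad \mathrm{Var}\,f(\theta)=\mathcal K(\theta,\theta).
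$$

*The functions $V,U,a_k$ are real and bounded by $(2p)^{Cp}$. Moreover,*

$$
\mathbb E\,\mathrm{Tr}[H^2\omega]-(\mathbb Ef)^2\le(2p)^{Cp}n.
$$

Appendix C proves this by computing the coefficients at weak coupling and continuing them analytically.

### B. Uniform approximation by a Gaussian process

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $n$ be sufficiently large, let $1\le p\le c\log n/\log\log n$, and let $\mathcal P$ be any Pauli channel. Then $\varepsilon=(\log n)^{Cp}/\sqrt n$ is at most $n^{-1/3}$, and the objective of Section II satisfies:*

1. *The cycle counts determine the landscape:*
$$
\mathbb E\sup_{\theta\in\mathcal D}\Big|f(\theta)-nV(\theta)-U(\theta)-\sum_{k=2}^{2p+1}a_k(\theta)Y_k\Big|\le\varepsilon .
$$
2. *There is a coupling of $f$ with $f_{\rm GP}\sim\mathcal{GP}(nV+U,\mathcal K)$ such that $\mathbb E\sup_{\mathcal D}|f-f_{\rm GP}|\le\varepsilon$.*
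3. *The covariance $\mathcal K$ has rank at most $2p$. Without noise, its rank is exactly $2p$.*

*Proof sketch.* Lemma 2 shows that the cycle counts account for all but a vanishing part of the variance at each $\theta$. The dependence on $\rho$ in Lemma 1 shows that $f$ is very close to a polynomial of low degree in the couplings. Hypercontractivity then makes the error uniform in $\theta$. A quantitative normal approximation for the cycle counts gives the coupling. The full proof is in Appendix D.

**Remark.** At fixed depth, the centered values at any $2p+1$ distinct points obey a deterministic linear relation in the limit. A Matérn covariance is strictly positive definite, so it cannot describe this limit.

## V. Main Results II: Trainability of the Noiseless and Noisy Circuits

**Theorem 2.** *Under the hypotheses of Theorem 1:*

1. *If $\theta_0$ maximizes $V$ on $\mathcal D$, then $\mathbb E\,r(\theta_0)\le(2p)^{Cp}$.*
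2. *There is a set of at most $2p$ points of $\mathcal D$, depending only on $p$ and $\mathcal P$, with the following property. From the average of $M$ shots at each point, one can form a function $\hat f$ such that a maximizer $\hat\theta$ of $\hat f$ satisfies*
$$
\mathbb E\,r(\hat\theta)\le2\,\mathbb E\sup_{\mathcal D}|\hat f-f|\le(\log n)^{Cp}\Big(\frac1{\sqrt n}+\sqrt{\frac nM}\Big).
$$

*Proof sketch.* The random part of the landscape lies close to a known space of dimension at most $2p$. We interpolate in that space at well-conditioned points. The interpolant is the posterior mean of the process in Theorem 1 when the estimates are treated as exact. See Appendix E.

With $M=n^2$, the expected error is $O(n^{-1/3})$ throughout the depth range. If $p=o(\log n/\log\log n)$, then $n^{1+o(1)}$ shots in total give vanishing error. The procedure sees only objective estimates and never reads the couplings.

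The first statement limits what any instance-specific training can gain. At fixed depth, the expected gain stays bounded as $n\to\infty$.

## VI. Discussion

Earlier work approaches these questions from three directions.

1. **QAOA on random instances.** The limit $V$ and concentration at fixed depth are due to Refs. [4–6]. Ref. [8] studies finite-size corrections to the disorder-averaged energy, and we claim no priority for expanding the mean at fixed depth. Ref. [9] proves convergence to the SK ground-state energy when $n\to\infty$ is taken before $p\to\infty$. At growing depth, Ref. [10] proves landscape independence for sparse instances through light cones. Ref. [11] obtains concentration of measurement outcomes for dense models at depth $o(\log\log n)$. To our knowledge, Theorem 1 is the first identification of the fluctuation process of the SK landscape at general depth. It also makes the infinite-size formula valid, uniformly in the angles, up to depth $c\log n/\log\log n$.

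2. **Gaussian processes and training.** The Gaussian limits of Ref. [12] concern quantum neural networks with random parameters and restricted light cones. Here the instance is random and the angles index the process. Ref. [13] gives an approximation scheme for a constant number of parameters. Theorem 2 allows this number to grow, for one ensemble of instances.

3. **Methods.** Signed cycles govern the free-energy fluctuations of the classical SK model at high temperature [14]. Our interpolation adapts Talagrand's cavity method [15], and the bath is the spin–boson representation of Ref. [16]. Triangular structure in time already underlies Refs. [4–6]. The additional ingredient is an interpolation that respects this structure while remaining a physical circuit. It replaces a high-temperature assumption and gives explicit remainders at every order.

## VII. Conclusion

For the Gaussian SK model up to nearly logarithmic depth, the Bayesian description of QAOA follows from the circuit. Up to a vanishing error, the landscape depends on the instance through at most $2p$ numbers, and that many evaluation points suffice to reconstruct it.

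We have not shown that the depth range is optimal. We also do not bound the classical time needed to maximize $\hat f$, or compare the best QAOA energy with the ground-state energy. It remains open at which depth the finite-rank description fails.

## Appendix A: Related Definitions and Basic Properties

For a function $\phi$ of one or several paths, let $\|\phi\|$ be the sum of the absolute values of its coefficients in the monomial basis. This norm is submultiplicative.

Let $\mathcal F_t$ be the functions of one path that depend only on times at most $t$, and let $\mathcal R_t=(z^t-z^{-t})\mathcal F_t$. A function $\phi$ is *centered* if $\mu(\phi)=0$.

### 1. One qubit in a bath

Dilate each $\mathcal E_t$ to a unitary with fresh ancillas. Attach $p$ bosonic modes in the vacuum, with fields $\Phi(e)=a(e)+a^\dagger(e)$ for $e\in\mathbb C^p$. Given $\kappa\in[0,1]^p$, let layer $t$ apply $\exp(-i\gamma_t\kappa^tZ\,\Phi(e_t))$ and then $\mathcal E_t$. The qubit starts in $|+\rangle$.

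For $\kappa\equiv1$, let $Z(t)$ be the Heisenberg operator after $t-1$ layers. Choose the vectors $e_t$ successively so that

$$
\langle e_t,e_{t'}\rangle=\langle Z(t)Z(t')\rangle .
$$

This is possible because the right side is a Gram matrix and $Z(t)$ depends only on $e_1,\dots,e_{t-1}$.

Order $I$ as $-1,\dots,-p,*,p,\dots,1$. If $r$ equals or precedes $s$, put $\tilde G_{rs}=\tilde G_{sr}=\langle Z(|r|)Z(|s|)\rangle$. By the Weyl relations, the path weight of this circuit is

$$
Q_\kappa(z)=Q(z)\exp\Big(\frac12\sum_{r,s}A_rA_s\,\kappa^{|r|}\kappa^{|s|}\,\tilde G_{rs}z^rz^s\Big).
$$

For a monomial $\chi$, we have $Q_\kappa(\chi)=\langle\psi_-|\psi_+\rangle$. Here $\psi_\pm$ are the unit vectors obtained by inserting $Z$ after $t-1$ layers for each factor $z^{\pm t}$ of $\chi$, with $z^*$ counted once.

If $\chi\in\mathcal F_t$, layers $t,t+1,\dots$ cancel in this inner product. An insertion at time $t$ then has the same effect on either side. This proves two properties.

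- **(P1)** $Q_\kappa(1)=1$ and $|Q_\kappa(\phi)|\le\|\phi\|$.
- **(P2)** For $\phi\in\mathcal F_t$, the value $Q_\kappa(\phi)$ depends only on $\kappa^1,\dots,\kappa^{t-1}$. It is zero if $\phi\in\mathcal R_t$.

For $\kappa\equiv1$, the inner product formula gives $Q_\kappa(zz^{\mathsf T})=\tilde G$. By (P2), $\tilde G$ satisfies Eq. (2), so $\tilde G=G$. Thus $\mu=Q_{\kappa\equiv1}$ solves Eq. (3) at $u=0$, and $|G_{rs}|\le1$.

### 2. Two copies on $n$ sites

In the rest of this appendix and in Appendix B, each site carries two paths, one for $f$ and one for $f^\rho$. We concatenate them into a path with times $1,\dots,m$, where $m=2p+2$. Set $\gamma_{p+1}=\gamma_m=0$ and $\gamma_{p+1+t}=\gamma_t$.

The weights $Q_\kappa$ and $\mu$ are products over the two copies, so (P1) and (P2) still hold. Each factor is even, so $G=\mu(zz^{\mathsf T})$ is block diagonal. None of these objects depends on $\rho$.

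Put $\rho_{tt'}=1$ for times in the same copy and $\rho_{tt'}=\rho$ otherwise. Let $b_{rs}=\frac12\rho_{|r||s|}A_rA_s$ and $\delta_t=z^t\tilde z^t-z^{-t}\tilde z^{-t}$. Averaging one coupling gives the factor $e^{v/n}$, where

$$
v(z,\tilde z)=\sum_{r,s}b_{rs}z^rz^s\tilde z^r\tilde z^s=-\frac12\sum_{t,t'}\rho_{tt'}\gamma_t\gamma_{t'}\delta_t\delta_{t'}. \tag{A1}
$$

Since $\delta_t=(z^t-z^{-t})\tilde z^t+z^{-t}(\tilde z^t-\tilde z^{-t})$, we have

$$
\delta_t\delta_{t'}\in\mathcal R_t\otimes\mathcal F_t+\mathcal F_t\otimes\mathcal R_t\qquad(t'\le t). \tag{A2}
$$

This decomposition has four product terms, each of norm at most two.

A *setting* assigns profiles $\lambda_i,\kappa_i\in[0,1]^m$ to the sites. Write $\lambda z$ for the vector with entries $\lambda^{|r|}z^r$, and define

$$
\langle O\rangle=\sum_{z_1,\dots,z_n}O\,\prod_iQ_{\kappa_i}(z_i)\prod_{i<j}e^{v(\lambda_iz_i,\lambda_jz_j)/n}.
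$$

A site is *standard* if $\lambda_i\equiv1$ and $\kappa_i\equiv0$. It is *deleted* if $\lambda_i\equiv0$ and $O$ does not involve it.

Every setting is a disorder average of unitary circuits. The coupling of $i$ and $j$ at time $t$ is multiplied by $\lambda_i^t\lambda_j^t$, and each qubit has a private bath. The inner product argument therefore gives, in every setting,

$$
\langle1\rangle=1,\qquad |\langle O\rangle|\le\|O\|. \tag{A3}
$$

### 3. Nilpotency

For centered $\phi$, define

$$
\mathcal L\phi=\sum_{r,s}b_{rs}\,\mu(\phi z^rz^s)\,D_{rs}.
$$

This is the centered version of $\tilde z\mapsto\mu(\phi\,v(\cdot,\tilde z))$. Equations (A1), (A2) and property (P2) give

$$
\mathcal L\mathcal R_t\subset\sum_{\tau>t}\mathcal R_\tau,\qquad
\mathcal L\mathcal F_t^0\subset\mathcal F_{t-1}^0+\sum_{\tau\ge t}\mathcal R_\tau,
$$

where $\mathcal F_t^0$ denotes the centered functions in $\mathcal F_t$. As $\mathcal F_0^0=\{0\}$, it follows that $\mathcal L^{2m}=0$.

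The same argument applies to one copy. There, $\mathcal L$ and $\mathcal N$ are the two compositions of the maps $\phi\mapsto\mu(D\phi)$ and $P\mapsto\frac12\mathrm{tr}(APAD)$. Hence $\mathcal N$ is nilpotent too.

## Appendix B: Proof of Lemma 1

### 1. Outline

Lemma 3 shows that each pair of centered factors in an observable gains a power of $1/n$. Lemma 4 uses this estimate to control an iterated Taylor expansion. Lemma 1 then follows by differentiating Eq. (1).

### 2. Proof details

Consider a setting and an observable $\prod_i\phi_i(z_i)$ with all $\|\phi_i\|\le1$. Suppose that at most $k$ sites are *marked*, and that every unmarked site is standard and has $\phi_i=1$. A marked site is

- a *forward leaf* of time $t$ if $\phi_i\in\mathcal R_t$;
- a *backward leaf* of time $t$ if it is standard and $\phi_i\in\mathcal F_t^0$.

Let $B(k,\ell)$ be the supremum of $|\langle\prod_i\phi_i\rangle|$ over all such data with at least $\ell$ leaves. By Eq. (A3), $B(k,\ell)\le1$.

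**Lemma 3.** *For $1\le\ell\le k$, we have $B(k,\ell)\le(m^{Cm}k/n)^{\lceil\ell/2\rceil}$.*

*Proof.* We select one leaf $i$ and move it.

*Forward move.* Let $i$ be a forward leaf of time $t$. Multiply $\lambda_i^\tau$ by $x\in[0,1]$ for every $\tau>t$. At $x=0$, all interaction factors involving $z_i$ lie in $\mathcal F_t$. The sum over $z_i$ therefore vanishes by (P2). So the original expectation is the integral of its derivative in $x$.

The derivative inserts

$$
\frac1n\sum_{j\ne i}\ \sum_{\tau>t}\ \sum_{\tau'\le\tau}c_{j\tau\tau'}(x)\,(\delta_\tau\delta_{\tau'})(z_i,z_j),\qquad |c_{j\tau\tau'}(x)|\le C .
$$

If $j$ is unmarked, Eq. (A2) produces terms in which $i$ or $j$ is a forward leaf of time $\tau>t$. We mark $j$, and all other leaves remain intact. After normalizing the factors, these terms have total absolute coefficient at most $Cm^2$.

The terms with $j$ marked have total absolute coefficient at most $Cm^2k/n$. They retain at least $\ell-2$ leaves.

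*Backward move.* Let $i$ be a backward leaf of time $t$. First turn off $\lambda_i^\tau$ for every $\tau\ge t$. The derivative gives the same two kinds of terms, now with forward leaves of time $\tau\ge t$.

Next set $(\lambda_i^\tau,\kappa_i^\tau)=(\sqrt x,\sqrt{1-x})$ for $\tau<t$. At $x=0$ the site decouples, and by (P2) it contributes $\mu(\phi_i)=0$. The derivative inserts

$$
\sum_{|r|,|s|<t}b_{rs}z_i^rz_i^s\Big(\frac1n\sum_{j\ne i}\lambda_j^{|r|}\lambda_j^{|s|}z_j^rz_j^s-G_{rs}\Big).
$$

The bracket is $n^{-1}\sum_{j\text{ unmarked}}D_{rs}(z_j)$ plus terms of total norm at most $2k/n$, each involving at most one marked site. The first part creates a backward leaf of time $t-1$ and preserves the other leaves. The second part retains at least $\ell-2$ leaves. The coefficient bounds are as before. If $t=1$, the sum over $r,s$ is empty.

*Iteration.* In the terms that keep the selected leaf, each move advances it strictly along the list

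$$
\text{backward }m,\ \dots,\ \text{backward }1,\ \text{forward }1,\ \dots,\ \text{forward }m .
$$

A forward leaf of time $m$ gives zero. Thus at most $2m$ moves occur, and each marks at most one new site. Summing the other terms gives

$$
B(k,\ell)\le\frac{m^{Cm}k}{n}\,B(k+2m,\ell-2).
$$

Apply this $\lceil\ell/2\rceil$ times. The number of marked sites stays below $Cmk$, which proves the claim. ∎

**Lemma 4.** *Let all sites be standard, and let $O$ be a monomial on at most $2m$ sites. For $K\ge1$ and $n\ge CmK$,*

$$
\Big|\langle O\rangle-\sum_{g=0}^{K-1}c_gn^{-g}\Big|\le(mK)^{CmK}n^{-K},\qquad \sum_{g<K}|c_g|\le(mK)^{CmK}.
$$

*The $c_g$ are independent of $n$, analytic in $\theta$, and polynomial in $\rho$ of degree at most $CmK$.*

*Proof.* A *term* is an expression

$$
\alpha\,n^{-g}\langle\phi_1(z_1)\cdots\phi_\ell(z_\ell)\rangle_a .
$$

Here the $\phi_i$ are centered, $a$ other sites are deleted, and all remaining sites are standard. The *order* of the term is $w=2g+\ell$, and its *size* is $|\alpha|\prod_i\|\phi_i\|$.

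Recentering a factor means writing $\phi=\mu(\phi)+(\phi-\mu(\phi))$. By (P1), this multiplies the total size by at most three. So $\langle O\rangle$ is a sum of terms of total size at most $3^{2m}$.

We stop at a term when $w\ge2K$ or $\ell=0$. Otherwise we perform the following step.

*One step.* Give site 1 the constant profiles $(\sqrt x,\sqrt{1-x})$. Its weight, including its interactions, becomes $\mu(z_1)e^{x\Delta}$, where

$$
\Delta=\frac1n\sum_{r,s}b_{rs}z_1^rz_1^s\Big(\sum_jD_{rs}(z_j)-(a+1)G_{rs}\Big).
$$

Here $j$ runs over the other $n-a-1$ undeleted sites.

Apply Taylor's formula at $x=0$, with an integral remainder containing $\Delta^{2K}$. The zeroth term vanishes because $\phi_1$ is centered. In the terms containing $\Delta^l$ with $1\le l<2K$, we sum over $z_1$ against $\mu$ and delete site 1.

Expand $\Delta^l$ and group its summands by the coincidences among their site indices. A pattern that uses $h$ distinct new sites has the prefactor

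$$
\frac{(n-a-\ell)_h}{n^l}=n^{-(l-h)}\prod_{j=0}^{h-1}\Big(1-\frac{a+\ell+j}n\Big).
$$

Expand this product in powers of $1/n$.

A new site that is visited once carries a centered factor. Each of the other $l-h$ factors of $\Delta^l$ spoils the centering of at most one site. After recentering, every resulting term therefore has

$$
g'\ge g+l-h,\qquad \ell'\ge\ell-1+h-(l-h),\qquad w'\ge w+l-1. \tag{B1}
$$

For a given $l$, the total size grows by a factor of at most $(m(a+\ell+l))^{Cl}$.

We expand the Taylor remainder in the same way, but keep site 1 as a marked site that is not a leaf. Equation (B1) with $l=2K$ shows that its pieces have order at least $2K$.

*Termination.* Consider the contribution with $l=h=1$ and no additional power of $1/n$. We keep its sum over $r,s$ together. It simply replaces $\phi_1$ by $\mathcal L\phi_1$ on a new site. Call this step *plain*, and select that new site next. Since $\mathcal L^{2m}=0$, a nonzero term undergoes fewer than $2m$ consecutive plain steps.

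Every other step has either $l\ge2$ or $g'\ge g+1$. By Eq. (B1), it raises the integer $w+g$ by at least $l/2$. Before stopping, $w+g<3K$.

Along any branch, the sum of all exponents $l$ is therefore at most $CmK$. This also bounds the number of deleted sites and the degree in $\rho$. There are at most $2^{CmK}$ sequences of exponents, so the total size of all stopped terms and remainders is at most $(mK)^{CmK}$.

*Evaluation.* A term with $\ell=0$ and $g<K$ equals $\alpha n^{-g}$. Collecting these terms defines $c_g$. Each $\alpha$ is a polynomial in $\rho$, the $\gamma_t$ and the moments of $\mu$, so it is analytic in $\theta$.

Every other piece has order at least $2K$ and at most $CmK$ marked sites. If $g\ge K$, apply Eq. (A3). Otherwise it has at least $2(K-g)$ backward leaves, and Lemma 3 applies. In both cases its modulus is at most its size times $(m^{Cm}K/n)^K$. Summing these bounds proves the lemma. ∎

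*Proof of Lemma 1.* Average Eq. (1), or the product of its two correlated copies, over the couplings. For the cycle counts, use the Gaussian identity

$$
\mathbb E\Big[Y_k\,e^{\sum_{i<j}W_{ij}x_{ij}}\Big]=e^{\sum_{i<j}x_{ij}^2/(2n)}\;n^{-k}\sum_{i_1,\dots,i_k\text{ distinct}}x_{i_1i_2}\cdots x_{i_ki_1}. \tag{B2}
$$

Each quantity $q$ is obtained by taking at most two derivatives at zero in the source parameters of the copies. A derivative of the averaged exponential inserts $n^{-1}\sum_{i<j}$ of a two-site function of norm at most $Cm$.

By symmetry among the sites, $q$ is a finite sum $\sum_{g\ge-2}n^{-g}\langle O_g\rangle$. The $O_g$ do not depend on $n$, involve at most $2m$ sites, and have degree at most two in $\rho$. They satisfy $\sum_g\|O_g\|\le m^{Cm}$.

Apply Lemma 4 with $K+2$ in place of $K$, and move all powers $n^{-g}$ with $g\ge K$ into the error. The coefficients do not depend on $K$, by uniqueness of asymptotic expansions. ∎

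## Appendix C: Proof of Lemma 2

We return to the notation of Section III and first treat weak interactions.

**Lemma 5.** *Let $Q$ be a complex weight on a finite set $\Omega$, and let $v$ be a symmetric complex function on $\Omega^2$. Suppose that*

$$
\mu(z)=Q(z)\,e^{\mu(v(z,\cdot))}/\mathcal Z,\qquad \mu(1)=1,\qquad \sum_z|\mu(z)|\le R .
$$

*Let $\bar v$ be $v$ centered in both arguments, and put*

$$
\zeta=\mathcal Ze^{-\mu^{\otimes2}(v)/2},\qquad T_j=\mu^{\otimes j}\big(\bar v(z_1,z_2)\cdots\bar v(z_j,z_1)\big).
$$

*If $\max|v|$ is small enough in terms of $R$ and $|\Omega|$, then for every function $O$ of the first $k$ sites, as $n\to\infty$,*

$$
\zeta^{-n}\sum_{z_1,\dots,z_n}O\prod_iQ(z_i)\,e^{\sum_{i<j}v(z_i,z_j)/n}\longrightarrow
\mu^{\otimes k}(O)\exp\Big(-\frac12\mu(v(z,z))+\sum_{j\ge1}\frac{T_j}{2j}\Big).
$$

*The left side is bounded in terms of $R$, $|\Omega|$, $k$ and $\max|O|$.*

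*Proof.* Centering $v$ rewrites the left side as

$$
\mu^{\otimes n}\Big(O\exp\Big[\frac1{2n}\sum_{i,j}\bar v(z_i,z_j)-\frac1{2n}\sum_iv(z_i,z_i)\Big]\Big).
$$

Take the Takagi factorization of $v$ and center it. This gives $\bar v(z,\tilde z)=y(z)^{\mathsf T}y(\tilde z)$ with $\mu(y)=0$ and $\max|y|$ small. For a real standard Gaussian vector $\xi$, the expression equals

$$
\mathbb E_\xi\,\mu^{\otimes n}\Big(O\prod_i\exp\Big[\frac{\xi^{\mathsf T}y(z_i)}{\sqrt n}-\frac{v(z_i,z_i)}{2n}\Big]\Big).
$$

For fixed $\xi$, each site outside $O$ contributes

$$
1+\frac{\mu((\xi^{\mathsf T}y)^2)-\mu(v(z,z))}{2n}+o(1/n).
$$

Because $\mu(y)=0$ and $y$ is small, the modulus of this contribution is at most $\exp((|\xi|^2/4+1)/n)$ for all $\xi$. The first $k$ sites contribute at most a constant times $e^{k|\xi|}$.

Dominated convergence now applies. The limiting Gaussian integral is $\det(1-\Sigma)^{-1/2}$ with $\Sigma=\mu(yy^{\mathsf T})$, and $\mathrm{tr}\,\Sigma^j=T_j$. ∎

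*Proof of Lemma 2.* Fix $p$ and $\mathcal P$. Take the $\gamma_t$ small, and let $u,u'$ range over a small complex disc. The sequences in Lemma 5 are bounded and holomorphic in $u,u'$, so their derivatives converge too.

*Mean.* Apply Lemma 5 to $\mathbb EF(u)$, with $v=\frac12(z^{\mathsf T}A_u\tilde z)^2$ and the weight $\mu_u$. Here $v(z,z)=u^2/2$ and $T_j=\mathrm{tr}\,\mathcal N_u^j$. Hence

$$
\log\mathbb EF(u)=n\log\zeta_u-\frac{u^2}4-\frac12\log\det(1-\mathcal N_u)+o(1).
$$

The first derivative gives $\mathbb Ef=n\,\partial_u\log\zeta_u+U+o(1)$. Also, $\mathbb Ef=\frac{n-1}2\langle z_1^*z_2^*\,z_1^{\mathsf T}Az_2\rangle$, so Lemma 5 identifies the coefficient of $n$ as $V$. The second derivative gives

$$
\mathbb E\,\mathrm{Tr}[H^2\omega]-(\mathbb Ef)^2=O(n).
$$

*Cycles.* Equation (B2) and Lemma 5 give, for each $k\ge2$,

$$
\frac{\mathbb E[Y_kF(u)]}{\mathbb EF(u)}\longrightarrow s_k(u):=\mathrm{tr}\big[(A_uG_u)^k\big].
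$$

Differentiating shows that $\mathbb E[fY_k]\to2ka_k$.

At $u=0$ the left side is zero, and also $\mathrm{tr}(AG)=\mathrm{tr}A=0$. Thus all powers of $AG$ have trace zero. This matrix has size $2p+1$, so $(AG)^{2p+1}=0$. Since

$$
a_k=\tfrac12\mathrm{tr}\big[(AG)^{k-1}(\Pi G+A\dot G)\big], \tag{C1}
$$

we obtain $a_k=0$ for $k>2p+1$.

*Variance.* For $\mathbb E[F(u)F(u')]$, a site carries a pair $(z,z')$. The interaction is the sum of the two single-copy interactions and the cross term $(z^{\mathsf T}A_u\tilde z)(z'^{\mathsf T}A_{u'}\tilde z')$. By evenness, $\mu_u\otimes\mu_{u'}$ satisfies the hypothesis of Lemma 5, and $\zeta$ factorizes.

Expand $T_j$ in these three kinds of edges. A product vanishes if some site meets two different kinds. For the two single-copy kinds this follows from centering, and otherwise from evenness. The product of cross terms contributes $s_j(u)s_j(u')$. Its $j=1$ contribution cancels against $-\frac12\mu(v(z,z))$. Therefore

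$$
\log\frac{\mathbb E[F(u)F(u')]}{\mathbb EF(u)\,\mathbb EF(u')}\longrightarrow\sum_{k\ge2}\frac{s_k(u)s_k(u')}{2k}.
$$

The mixed derivative at zero gives $\mathrm{Var}f(\theta)\to\mathcal K(\theta,\theta)$.

*Continuation.* Lemma 1 applies to $\mathrm{Var}f$, which is the difference of $\mathbb E[ff^\rho]$ at $\rho=1$ and $\rho=0$. The limits above identify all coefficients with $g\le0$ for $\mathbb Ef$, $\mathbb E[fY_k]$ and $\mathrm{Var}f$. They also show that the coefficient of $n^2$ in $\mathbb E\,\mathrm{Tr}[H^2\omega]$ is $V^2$.

These identities hold on an open set of angles and both sides are analytic. They therefore hold on all of $\mathcal D$. Lemma 1 with $K=1$ gives the stated bounds. The coefficients are real because the expanded quantities are real. ∎

## Appendix D: Proof of Theorem 1

### 1. Approximation by cycle counts

Write $\|\cdot\|_s$ for the $L^s$ norm over the disorder. Let $\Lambda=(2p)^{Cp}$ with $C$ large, and set

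$$
R(\theta)=f(\theta)-\mathbb Ef(\theta)-\sum_{k=2}^{2p+1}a_k(\theta)Y_k .
$$

Lemma 2 and the orthogonality of the $Y_k$ give

$$
\|R\|_2^2=\mathrm{Var}f-2\sum_ka_k\mathbb E[fY_k]+\sum_k2ka_k^2\frac{(n)_k}{n^k}\le\frac\Lambda n. \tag{D1}
$$

*Decay in Hermite degree.* Let $f_j$ be the component of $f$ of Hermite degree $j$. Then

$$
\mathbb E[ff^\rho]=\sum_j\|f_j\|_2^2\,\rho^j .
$$

Suppose this function is within $\eta$, on $[0,1]$, of a polynomial of degree below $L$. Its $L$th forward difference at zero, with step $1/L$, is then at most $2^L\eta$.

The same difference of $\rho^j$ equals the probability that a uniformly random map $[j]\to[L]$ is onto. This is zero for $j<L$, and at least $L!/L^L\ge e^{-L}$ for $j\ge L$. Hence $\sum_{j\ge L}\|f_j\|_2^2\le(2e)^L\eta$.

Take $d=C_0p$ with $C_0$ a large absolute integer, and put $L=dK$. Lemma 1 gives

$$
\sum_{j\ge dK}\|f_j\|_2^2\le(\Lambda/n)^K\qquad(1\le K\le20p). \tag{D2}
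$$

*Uniformity on a grid.* Split $R$ by degree:

- $R^{(1)}$ contains the degrees below $2d$;
- $R^{(K)}$ contains the degrees in $[dK,d(K+1))$, for $2\le K<20p$;
- $R^{(20p)}$ contains the remaining degrees.

Equations (D1) and (D2) give $\|R^{(K)}\|_2\le(\Lambda/n)^{K/2}$ for every block.

Choose a grid $\mathcal G\subset\mathcal D$ with mesh at most $n^{-3}$ and $|\mathcal G|\le n^{8p}$. Put $s=8p\log n$. Gaussian hypercontractivity [17] states that $\|P\|_s\le(s-1)^{j/2}\|P\|_2$ for a polynomial $P$ of degree at most $j$. For $K<20p$, it gives

$$
\mathbb E\max_{\mathcal G}|R^{(K)}|\le|\mathcal G|^{1/s}\max_{\mathcal G}\|R^{(K)}\|_s\le e\Big(s^d\sqrt{\Lambda/n}\Big)^K .
$$

We have $s^d\sqrt\Lambda\le(\log n)^{Cp}$, which is at most $n^{1/6}$ when $c$ is small. These bounds therefore sum to at most $2e(\log n)^{Cp}/\sqrt n$.

For the last block, $\Lambda\le n^{1/3}$ gives

$$
\mathbb E\max_{\mathcal G}|R^{(20p)}|\le|\mathcal G|^{1/2}(\Lambda/n)^{10p}\le n^{-2}.
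$$

*Points outside the grid.* Every partial derivative of $f$ is bounded by $2\|H\|_{\rm op}\max(\|H\|_{\rm op},n)$. The norm $\|H\|_{\rm op}$ is the largest modulus of $2^n$ centered Gaussians of variance below $n/2$. Thus $\mathbb E\|H\|_{\rm op}^4\le Cn^4$.

If $[\theta]$ is a nearest grid point, it follows that

$$
\Big\|\sup_\theta|f(\theta)-f([\theta])|\Big\|_2\le Cp/n .
$$

This also controls the changes in $\mathbb Ef$ and, by Cauchy–Schwarz, in $\mathbb E[fY_k]$. Lemma 2 then gives $|a_k(\theta)-a_k([\theta])|\le\Lambda/n$.

Hence $\mathbb E\sup_{\mathcal D}|R|\le(\log n)^{Cp}/\sqrt n$. Replacing $\mathbb Ef$ by $nV+U$ proves statement 1.

### 2. Gaussian coupling

Put $\xi_k=Y_k/\|Y_k\|_2$ for $2\le k\le2p+1$. These variables are orthonormal, and $\xi_k$ has pure Hermite degree $k$. For such a vector, Theorem 6.1.1 of Ref. [18] bounds the 1-Wasserstein distance to a standard Gaussian vector by

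$$
\Big(2p\sum_{k,l}\mathrm{Var}\big[l^{-1}\nabla_J\xi_k\cdot\nabla_J\xi_l\big]\Big)^{1/2}. \tag{D3}
$$

Each summand of $n^{k/2}Y_k$ is a product of centered Hermite polynomials over the distinct edges of a cycle. The variance of $\nabla_JY_k\cdot\nabla_JY_l$ is therefore $n^{-(k+l)}$ times a sum of covariances indexed by two pairs of cycles. Within each pair, the cycles share the differentiated edge.

A covariance is zero unless the two pairs share an edge, so the union of the four cycles must be connected. It is also zero if some edge lies in just one cycle, because that edge supplies an independent centered factor.

Thus every edge, and every vertex, lies in at least two of the four cycles. If every vertex lay in exactly two, adjacent vertices would lie in the same two. Connectivity would then leave no room for the other two cycles. The union consequently has at most $k+l-1$ vertices.

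There are at most $(2p)^{Cp}$ coincidence patterns, and each covariance is at most $(2p)^{Cp}$ in modulus. So Eq. (D3) is at most $(2p)^{Cp}/\sqrt n$.

Couple $\xi$ to a standard Gaussian vector $(\eta_k)$ at this expected distance, and set

$$
f_{\rm GP}=nV+U+\sum_{k=2}^{2p+1}\sqrt{2k}\,a_k\eta_k .
$$

Statement 2 follows from statement 1, the bound $|a_k|\le(2p)^{Cp}$, and $\|Y_k\|_2=\sqrt{2k}\,(1+O(k^2/n))$.

### 3. Rank

The upper bound follows from the definition of $\mathcal K$. For the noiseless circuit, take $\beta_t=\pi/(8p)$ and $\gamma_t=x$ for all $t$, and let $x\downarrow0$. Then $G=G^0+O(x^2)$ and $\dot G=O(x)$. Equation (C1) gives

$$
a_k=\tfrac12\big[G^0(AG^0)^{k-1}\big]_{**}+O(x^k).
$$

Entries of $G^0$ with equal times are one. For $|r|>|s|$,

$$
G^0_{rs}=G^0_{sr}=\cos\varphi+i\,\mathrm{sgn}(s)\sin\varphi,\qquad \varphi=\frac{\pi(|r|-|s|)}{4p}\in(0,\pi/4].
$$

Expand the matrix product into chains of indices from $*$ to $*$, choosing a sine or a cosine on each link. Each of the $k-1$ interior indices carries $A_s=-ix\,\mathrm{sgn}(s)$.

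After summing over the signs, a term survives exactly when every interior index receives one further sign from a sine. Each surviving term is $(2x)^{k-1}$ times a product of positive sines and cosines.

At least one term survives when $k-1\le2p$. Write $k-1=j+j'$ with $0\le j,j'\le p$. Descend in time along $j$ sine links, take one cosine link, and ascend along $j'$ sine links.

So $a_k$ vanishes to order exactly $k-1$ in $x$. The functions $a_2,\dots,a_{2p+1}$ are therefore linearly independent, which proves statement 3. ∎

## Appendix E: Proof of Theorem 2

Let $S$ be the remainder inside the absolute value in statement 1 of Theorem 1.

Since $\theta_0$ maximizes $V$, we have $r(\theta_0)\le2\sup_{\mathcal D}|f-nV|$. Lemma 2 and Theorem 1 give

$$
\mathbb E\,r(\theta_0)\le2\Big(\sup_{\mathcal D}|U|+\sum_{k=2}^{2p+1}\sqrt{2k}\,\sup_{\mathcal D}|a_k|+\varepsilon\Big)\le(2p)^{Cp}.
$$

This proves statement 1.

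Let $h_1,\dots,h_N$, with $N\le2p$, be a basis of the span of the $a_k$. Choose $\theta_1,\dots,\theta_N\in\mathcal D$ to maximize $|\det(h_i(\theta_j))|$. By Cramer's rule, there are functions $L_j$ with $\sup_{\mathcal D}|L_j|\le1$ such that every $h$ in the span equals $\sum_jh(\theta_j)L_j$.

Let $y_j$ be the average of $M$ shots at $\theta_j$, and define

$$
\hat f=nV+U+\sum_{j=1}^N\big(y_j-nV(\theta_j)-U(\theta_j)\big)L_j .
$$

The interpolation reproduces $\sum_ka_kY_k$ exactly. Therefore

$$
\sup_{\mathcal D}|\hat f-f|\le(2p+1)\sup_{\mathcal D}|S|+\sum_{j=1}^N|y_j-f(\theta_j)| .
$$

By Lemma 2 and $\mathbb Ef^2\ge(\mathbb Ef)^2$,

$$
\mathbb E\big(y_j-f(\theta_j)\big)^2=\frac{\mathbb E\,\mathrm{Tr}[H^2\omega(\theta_j)]-\mathbb Ef(\theta_j)^2}{M}\le\frac{(2p)^{Cp}n}M .
$$

Taking expectations and applying Theorem 1 gives the bound on $\mathbb E\sup_{\mathcal D}|\hat f-f|$. Finally, any maximizer $\hat\theta$ of $\hat f$ satisfies $r(\hat\theta)\le2\sup_{\mathcal D}|\hat f-f|$. This proves statement 2. ∎
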